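# Kullback–Leibler upper confidence bounds, one round at a time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regret of a bandit policy adds up, over the rounds, the probabilities of drawing a suboptimal arm. We study the individual terms of this sum for two algorithms of Cappé, Garivier, Maillard, Munos and Stoltz [*Ann. Statist.* **41** (2013) 1516–1541]: `kl-UCB` with the Bernoulli divergence, and empirical `KL-UCB`. Rewards lie in $[0,1]$, the optimal arm is unique and not deterministic, and the exploration function is $\log t+\zeta\log\log t$ with $\zeta\ge0$.

If a suboptimal arm has a bounded density that is bounded away from zero on some interval, the probability of drawing it at round $t$ is equivalent to $1/(Dt)$, where $D$ is the divergence that governs the cumulative regret. If the arm is discrete, this local form of the Lai–Robbins asymptotics fails by a polynomial factor: the probability is $t^{-1/2+o(1)}$ at the worst rounds. For mixtures of atoms and a bounded density we compute the exact exponent of the worst rounds. When a density of the first kind is combined with an atom of mass $q$ at zero, the local theorem holds if $q^2<1-\mu^\star$ and fails if $q^2>1-\mu^\star$, where $\mu^\star$ is the optimal mean.

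## 1. Introduction

This paper concerns the risk that a sequential allocation rule imposes on a single round. In a clinical trial run as a multi-armed bandit, the expected regret describes how the population of patients fares. The patient who arrives at rank $t+1$ cares about another quantity, the probability

$$\pi_a(t)=\mathbb P\{A_{t+1}=a\}$$

of receiving an inferior treatment $a$.

The sums of these probabilities are well understood. Let $N_a(T)$ be the number of draws of $a$ in $T$ rounds. Lai and Robbins (1985) and Burnetas and Katehakis (1996) showed that a policy with subpolynomial regret on every instance must satisfy

$$\liminf_{T\to\infty}\frac{\mathbb E[N_a(T)]}{\log T}\ge\frac1{\mathcal K_{\inf}(\nu_a,\mu^\star)},\qquad \mathcal K_{\inf}(\nu,v)=\inf\{\mathrm{KL}(\nu,\nu'):\mathrm E(\nu')>v\}.\tag{1}$$

Here $\nu_a$ is the distribution of the arm, $\mu^\star$ is the best mean, and $\nu'$ ranges over the model, which for us consists of all distributions on $[0,1]$.

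Following Garivier and Cappé (2011) and Maillard, Munos and Stoltz (2011), Cappé et al. (2013) proved bounds of the form $\mathbb E[N_a(T)]\le(1+o(1))\log(T)/D_a$ for two index policies. For `kl-UCB`, $D_a$ is the Bernoulli divergence $d_{\mathrm{BER}}(\mu_a,\mu^\star)$. For empirical `KL-UCB` with finitely supported rewards, it is the optimal constant $\mathcal K_{\inf}(\nu_a,\mu^\star)$. Garivier et al. (2022) extended this optimality to general bounded rewards. Formal differentiation in $T$ suggests that

$$t\,\pi_a(t)\longrightarrow 1/D_a.\tag{2}$$

We ask whether (2) is true.

Guarantees for single rounds go back at least to Auer, Cesa-Bianchi and Fischer (2002), who obtained $O(1/t)$ for a suitably tuned $\varepsilon$-greedy rule. Work on upper confidence bounds has described other features of their trajectories. Fan and Glynn (2022) prove laws of large numbers and central limit theorems for the regret, and its tails are studied by Fan and Glynn (2021) and Panda and Agrawal (2026). Closest to our question, Boone (2023) shows that index policies draw suboptimal arms in bursts, and Liu et al. (2024) show that optimistic algorithms can fail a high-probability guarantee required of all rounds simultaneously. These results locate mistakes at random times. They do not determine the probability of a mistake at a given round, and we know of no earlier determination of it for `KL-UCB`.

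The answer depends on the atoms of $\nu_a$. Assume that the optimal arm is unique and not deterministic. We prove (2) for both algorithms when $\nu_a$ has a bounded density that is bounded away from zero on some interval. An additional atom is allowed, either at $1$, or at $0$ with mass less than $\sqrt{1-\mu^\star}$ (Theorem 1). In view of (1), empirical `KL-UCB` is then optimal round by round.

When $\nu_a$ is a mixture of atoms and a bounded density, we show that

$$\limsup_{t\to\infty}\frac{\log\pi_a(t)}{\log t}=-\min\Big\{1,\ \frac12+\gamma_a\Big\}$$

for an explicit $\gamma_a$ that depends on the atomic part (Theorem 2). It follows that the threshold $\sqrt{1-\mu^\star}$ is sharp.

For discrete rewards, $\gamma_a=0$. Thus (2) is false in the Bernoulli model, where some patients run a risk of $t^{-1/2+o(1)}$. For finitely supported $\nu_a$, all but a finite expected number of the draws of $a$ fall in a deterministic set of rounds with at most $T^{1/2+o(1)}$ elements up to $T$ (Theorem 3).

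The proofs use the dual form of $\mathcal K_{\inf}$ due to Honda and Takemura (2010), the approximation of a statistic by a random walk as in nonlinear renewal theory [Lai and Siegmund (1977, 1979), Woodroofe (1982)], and a splitting of the reward distribution in the manner of Nummelin (1978). The difficulty specific to our problem is one of scale. Isolating one round requires the law of a statistic of $n$ rewards at a resolution exponentially small in $n$, relative to a boundary whose one-step noise is much larger than its drift.

### Outline

Section 2 fixes the notation. Section 3 recalls the algorithms and gives the part of the analysis common to all reward distributions. Sections 4, 5 and 6 treat rewards with a density, rewards with atoms, and general bounded rewards. The proofs are in Appendices A–C.

## 2. Setup and notation

There are $K\ge2$ arms. Arm $b$ has distribution $\nu_b$ on $[0,1]$ and mean $\mu_b=\mathrm E(\nu_b)$. Its $n$th draw yields $X_{b,n}\sim\nu_b$, and all these variables are independent. The empirical distribution of the first $n$ of them is $\widehat\nu_{b,n}$. The following is assumed throughout.

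**Assumption 1.** A single arm, denoted by $\star$, has the largest mean $\mu^\star$, and $\nu_\star$ is not a Dirac mass.

In particular, $0<\mu^\star<1$. We write $Y_i=X_{\star,i}$.

### 2.1. The risk of one round

The arm drawn at round $t$ is $A_t$. We say that $b$ is *chosen at time $s$ with count $k$* if $A_{s+1}=b$ and $N_b(s)=k$. Thus $\pi_a(t)$ is the probability that $a$ is chosen at time $t$, and the expected regret of round $t+1$ is $\sum_a(\mu^\star-\mu_a)\pi_a(t)$.

### 2.2. Divergences

Let $\Pi\nu=\nu$ for empirical `KL-UCB`. For `kl-UCB`, let $\Pi\nu$ be the Bernoulli distribution with mean $\mathrm E(\nu)$. For $0\le v<1$ and $0\le\lambda\le1$, set

$$D(\nu,v)=\mathcal K_{\inf}(\Pi\nu,v),\qquad \psi_{\lambda,v}(x)=\int\log\Big(1-\lambda\frac{y-v}{1-v}\Big)\,\mathrm d(\Pi\delta_x)(y).$$

The constants of the Introduction are $D_a=D(\nu_a,\mu^\star)$. The dual formula of Honda and Takemura (2010), applied to $\Pi\nu$, reads

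$$D(\nu,v)=\max_{0\le\lambda\le1}\int\psi_{\lambda,v}\,\mathrm d\nu .\tag{3}$$

The maximizer $\lambda(\nu,v)$ is unique unless $\Pi\nu=\delta_v$, in which case we take it to be $0$. We write $\lambda_a=\lambda(\nu_a,\mu^\star)$.

**Lemma 1.**

(i) *The function $D(\nu,\cdot)$ is convex on $[0,1)$, with subgradient $\lambda(\nu,v)/(1-v)$ at $v$. It vanishes for $v\le\mathrm E(\nu)$. For larger $v$, it satisfies $2(v-\mathrm E(\nu))^2\le D(\nu,v)\le\mathcal K_{\inf}(\nu,v)$.*

(ii) *We have $\psi_{\lambda,v}\le\min\{\lambda v/(1-v),-\log(1-v)\}$. For $x<x'$, we have $\psi_{\lambda,v}(x)\ge\psi_{\lambda,v}(x')+\lambda(x'-x)$.*

(iii) *Let $a\ne\star$. If $\nu\to\nu_a$ weakly and $v\to\mu^\star$, then $D(\nu,v)\to D_a$ and $\lambda(\nu,v)\to\lambda_a>0$.*

## 3. The `KL-UCB` algorithm at a given round

Fix $\zeta\ge0$. Let $f(t)=\log t+\zeta\log\log t$ for $t\ge3$, and $f(1)=f(2)=f(3)$. This covers the values $\zeta=3$ and $\zeta=1$ analyzed by Cappé et al. (2013), and the value $\zeta=0$ that they use in practice. Define

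$$Z_{b,n}(v)=nD(\widehat\nu_{b,n},v),\qquad u_{b,n}(s)=\sup\{v\in[0,1):Z_{b,n}(v)\le f(s)\}.$$

> **Algorithm 1** (`kl-UCB` or empirical `KL-UCB`, according to $\Pi$).
> Draw every arm once. At each time $s\ge K$, choose an arm maximizing $U_b(s)=u_{b,N_b(s)}(s)$. Ties are broken in any way.

By Lemma 1, for $0\le v<1$,

$$u_{b,n}(s)\ge v\iff Z_{b,n}(v)\le f(s),\qquad u_{b,n}(s)\le v\iff Z_{b,n}(v)\ge f(s).\tag{4}$$

We abbreviate $V(s,m)=u_{\star,m}(s)$.

### 3.1. General analysis

We begin with an informal picture. The index of the optimal arm is close to $\mu^\star$, so the $(n+1)$st draw of $a$ occurs roughly when $f(t)$ reaches $\max_{k\le n}Z_{a,k}(\mu^\star)$. This statistic grows like a random walk with drift $D_a$. On the scale $\log t$, the draws therefore have intensity $1/D_a$, and one round occupies a length of about $1/t$. For (2) to hold, the law of the statistic must be smooth at this resolution. The rewards of $a$ may provide such smoothness. Otherwise it can only come from the fluctuations of the optimal index, which spread a draw over about $\sqrt t\log t$ rounds.

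We now make this precise. From here on, $t$ is large. The constants $c,C>0$, and those implicit in $O(\cdot)$, depend only on the arm distributions, $\Pi$ and $\zeta$. Let

$$\varepsilon_t=\sqrt{\log(t)/t},\qquad c_0=\frac1{4|\log(1-\mu^\star)|},\qquad L=\lceil C_0\log t\rceil,$$

where $C_0$ is chosen as follows. Fix $\mu'\in(\max_{b\ne\star}\mu_b,\mu^\star)$. By Hoeffding's inequality and Lemma 1(i), a large enough $C_0$ ensures that, with probability $1-O(t^{-3})$,

$$Z_{b,n}(\mu')>f(t)\quad\text{for all }b\ne\star\text{ and }n\ge L.\tag{5}$$

We also require $C_0>c_0$ and $C_0>2/D_b$ for all $b\neq\star$. Let $G$ be the event on which (5) holds and

$$\Big|\sum_{m<i\le m'}\big(Y_i^j-\mathbb E[Y_1^j]\big)\Big|\le\sqrt{3(m'-m)\log t}\qquad(0\le m<m'\le t,\ j=1,2).\tag{6}$$

By Hoeffding's inequality again, $\mathbb P(G^c)=O(t^{-3})$. Lemma 1 gives two bounds that we use repeatedly:

$$|Z_{b,n}(v)-Z_{b,n}(v')|\le C|v-v'|\log t\qquad\big(n\le L;\ v,v'\le\tfrac{1+\mu^\star}2\big),\tag{7}$$

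$$Z_{b,n}(v)\le\tfrac12\log t\qquad\big(n\le c_0\log t;\ v=\mu^\star+o(1)\big).\tag{8}$$

Finally, fix $\bar\mu\in(\max\{\mu',\mu^\star/2\},\mu^\star)$ such that $C_0(\mu^\star-\bar\mu)/(1-\mu^\star)\le1/4$. The time that the optimal arm needs to recover from a bad start is measured by

$$R=\max\{s\ge1:V(s,m)\le\bar\mu\text{ for some }1\le m\le\log^2t\},$$

with $R=0$ if there is no such $s$. It depends only on the $Y_i$ with $i\le\log^2t$.

**Proposition 1.** *There is $\kappa\in(0,1]$ such that $\mathbb P\{R\ge x\}\le Cx^{-1-\kappa}$ for $x\ge1$. On $G$, we have $V(s,m)=\mu^\star+O(\varepsilon_t)$ for $s,m\in[t/4,t]$. On $G\cap\{R\le t/4\}$:*

(i) *$t-N_\star(t)\le R+KL$;*

(ii) *among any $KL$ consecutive times in $[t/2,t]$, there is one at which $\star$ is chosen;*

(iii) *if $a\ne\star$ is chosen at time $t$, there are $1\le n<L$ and $0\le r\le R+KL$ such that*

$$\big|Z_{a,n}\big(V(t,t-r)\big)-f(t)\big|\le C\log^2(t)/t.\tag{9}$$

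The probability of the coincidence (9) is controlled by the next two facts, one for each source of smoothness. In both, $b\ne\star$, $n\le L$, and $J$ is a deterministic interval of length $|J|$ contained in $[f(t)-2,\infty)$.

**Fact 1.** *Fix $v\le(1+\mu^\star)/2$ and all but one of $X_{b,1},\dots,X_{b,n}$. The values of the remaining reward for which $Z_{b,n}(v)\in J$ form a set of diameter at most $C|J|$.*

**Fact 2.** *Let $m\in[t/2,t]$. Conditionally on the rewards of the suboptimal arms and on the $Y_i$ with $i\le\log^2t$, the event $G\cap\{Z_{b,n}(V(t,m))\in J\}$ has probability at most $C(t|J|+\log t)/\sqrt t$.*

## 4. Rewards with a density

When Fact 1 applies, it yields the order $1/t$ up to logarithmic factors. The following theorem removes these factors and identifies the constant. It assumes nothing about the other suboptimal arms.

**Theorem 1.** *Run either version of Algorithm 1 under Assumption 1. Let $a$ be a suboptimal arm with*

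$$\nu_a=q\,\delta_e+\varphi(x)\,\mathrm dx,\qquad e\in\{0,1\},\quad0\le q<1,$$

*where $\varphi$ is bounded on $[0,1]$ and bounded away from zero on some interval of positive length. If $e=0$, assume that $q^2<1-\mu^\star$. Then*

$$\lim_{t\to\infty}t\,\pi_a(t)=\frac1{D_a}.$$

**Example 1** (Beta distributions). Theorem 1 applies with $q=0$ when both parameters are at least $1$. This includes cases where the maximum in (3) is attained at the boundary $\lambda=1$.

**Example 2** (Truncated exponential distributions). After rescaling to $[0,1]$, these have a positive bounded density and at most an atom at $1$. Hence (2) holds in the third numerical scenario of Cappé et al. (2013).

The proof is in Appendix C. In one round, the optimal index moves by a random amount of order $1/t$, while the index of a waiting arm rises only by an amount of order $1/(t\log t)$. The noise nevertheless leaves no trace in the limit, because of the classical identity $\mathbb E[(\inf_{i\ge1}S_i)^+]=\mathbb E[S_1]$ for a random walk with positive drift. We prove the finite version that we need as (18).

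## 5. Rewards with atoms

If every observed reward of $a$ is an atom of $\nu_a$, only Fact 2 is available. The probability of reaching time $t$ in this situation is described by an exponent. Let $\alpha$ be the atomic part of $\nu_a$, not normalized, and define

$$\gamma_a=\sup\Big\{g\ge0:\int\exp\big(g\,\psi_{\lambda,\mu^\star}\big)\,\mathrm d\alpha\le1\text{ for all }\lambda\in[0,1)\Big\}\in[0,\infty].\tag{10}$$

Each integral is convex and continuous in $g$, and is at most $1$ at $g=0$. So the condition in (10) holds for every finite $g\in[0,\gamma_a]$.

**Theorem 2.** *Run either version of Algorithm 1 under Assumption 1. Let $a$ be a suboptimal arm with $\nu_a=\alpha+\varphi(x)\,\mathrm dx$, where $\alpha$ is purely atomic and $\varphi$ is bounded. Either part may be zero. With $\beta_a=\min\{1,\frac12+\gamma_a\}$,*

$$\pi_a(t)=O\big(t^{-\beta_a}\log^5t\big)\qquad\text{and}\qquad\limsup_{t\to\infty}\frac{\log\pi_a(t)}{\log t}=-\beta_a .$$

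**Example 3** (Discrete distributions). If $\alpha=\nu_a$, then $\int\psi_{\lambda,\mu^\star}\,\mathrm d\alpha>0$ for small $\lambda>0$. Jensen's inequality gives $\gamma_a=0$, so $\beta_a=1/2$. This covers Bernoulli and truncated Poisson rewards, the first two scenarios of Cappé et al. (2013).

**Example 4** (One atom). If $\alpha=0$ or $\alpha=q\delta_1$, then $\gamma_a=\infty$. If $\alpha=q\delta_0$, the supremum over $\lambda$ of the integral in (10) is $q(1-\mu^\star)^{-g}$. For both algorithms, therefore,

$$\gamma_a=\frac{\log q}{\log(1-\mu^\star)}.$$

An atom at zero arises, for instance, when the reward is the amount spent by a visitor who may buy nothing. The two theorems give a sharp transition in this model.

**Corollary 1.** *Under Assumption 1, let $a$ be suboptimal with $\nu_a=q\delta_0+\varphi(x)\,\mathrm dx$, where $\varphi$ is as in Theorem 1. If $q<\sqrt{1-\mu^\star}$, then $t\,\pi_a(t)\to1/D_a$. If $q>\sqrt{1-\mu^\star}$, then $t\,\pi_a(t)$ exceeds a fixed positive power of $t$ infinitely often.*

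For $\mu^\star=0.1$ the threshold is about $0.949$, and $q=0.99$ gives $\beta_a\approx0.595$.

## 6. General bounded rewards

The exponent $1/2$ is the worst possible. For finitely supported rewards, we can also say which rounds are at risk.

**Theorem 3.** *Run either version of Algorithm 1 under Assumption 1, and let $a$ be suboptimal.*

(i) *For every distribution $\nu_a$ on $[0,1]$, we have $\pi_a(t)=O(t^{-1/2}\log^4t)$.*

(ii) *Suppose that $\nu_a$ is supported on $M<\infty$ points. There is a deterministic set $\mathcal T_a\subset\mathbb N$, depending on the instance, such that*

$$|\mathcal T_a\cap[1,T]|=O\big(\sqrt T\log^{M+2}T\big)\qquad\text{and}\qquad\pi_a(t)=O(t^{-1-\kappa})\ \text{ for }t\notin\mathcal T_a.$$

*In particular, $\sum_{t\notin\mathcal T_a}\pi_a(t)<\infty$.*

For Bernoulli rewards, $\mathcal T_a$ consists of windows of length $O(\sqrt t\log^2t)$ around the solutions of $f(t)=n\,d_{\mathrm{BER}}(k/n,\mu^\star)$, with $k/n<\mu^\star$ and $n=O(\log t)$. Thus $t\,\pi_a(t)$ tends to zero along a set of rounds of density one, and equals $t^{1/2+o(1)}$ along a subsequence.

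## 7. Conclusion

Arms with the same cumulative regret bound can distribute their risk over time in very different ways. Under the conditions of Theorem 1, round $t$ carries the share $1/(D_at)$ that the Lai–Robbins formula suggests. With finitely supported rewards, nearly all the risk falls on a sparse deterministic set of rounds.

Our results are asymptotic, for a fixed instance. When $\gamma_a\ge1/2$ and the conditions of Theorem 1 are not met, in particular when $q^2=1-\mu^\star$, we determine the exponent but do not decide whether (2) holds. For singular continuous distributions we only have Theorem 3(i). Several optimal arms, a deterministic optimal arm, and unbounded rewards are not covered.

## Appendix A. Proofs for the general analysis

We often use the following remark. If $F$ and $F'$ are functions with maximizers $\lambda$ and $\lambda'$, then

$$F'(\lambda)-F(\lambda)\le\max F'-\max F\le F'(\lambda')-F(\lambda').\tag{11}$$

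### A.1. Proof of Lemma 1

(i) Let $l=\lambda(\nu,v)/(1-v)$. If $\mathrm E(\nu')>v'$, Jensen's inequality and $\log y\le y-1$ give

$$\mathrm{KL}(\Pi\nu,\nu')\ge\int\log(1-l(x-v))\,\mathrm d\Pi\nu-\log\int(1-l(x-v))\,\mathrm d\nu'\ge D(\nu,v)+l(v'-v).$$

Hence $l$ is a subgradient at $v$, and $D(\nu,\cdot)$ is convex. The other assertions follow from (3) and from the inequalities of Jensen, Pinsker and data processing.

(ii) When $\Pi$ is the identity, $\psi_{\lambda,v}(0)=\log(1+\lambda v/(1-v))$, and the derivative in $x$ is $-\lambda/(1-v-\lambda(x-v))\le-\lambda$. For `kl-UCB`, $\psi_{\lambda,v}$ is the chord of this function between $0$ and $1$.

(iii) The concave functions $\lambda\mapsto\int\psi_{\lambda,v}\,\mathrm d\nu$ converge uniformly on each $[0,1-\eta]$. Their limit is strictly concave with positive slope at $0$, so the maximizers converge to $\lambda_a>0$. For a concave function vanishing at $0$, the maximum over $[0,1-\eta]$ is at least $1-\eta$ times the maximum over $[0,1]$. Hence the maxima converge too. ∎

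### A.2. The index of the optimal arm

Let $\widehat\mu_m$ be the mean of $Y_1,\dots,Y_m$, and let $\sigma^2>0$ be the variance of $\Pi\nu_\star$.

**Lemma 2.** *On $G$, uniformly for $s,s',m,m'\in[t/4,t]$ with $m\le m'$,*

$$V(s,m)=\widehat\mu_m+\sigma\sqrt{2f(s)/m}+O(\varepsilon_t^2),\tag{12}$$

$$V(s',m')-V(s,m)=\sum_{m<i\le m'}\frac{Y_i-\mu^\star}i+O\Big((|s'-s|+m'-m)\frac{\varepsilon_t}t\Big).\tag{13}$$

*Proof.* Let $\Delta=v-\widehat\mu_m\in[0,2\varepsilon_t]$. In the variable $l=\lambda/(1-v)$, the function maximized in (3) has derivative

$$\Delta-l\int\frac{(v-x)^2}{1+l(v-x)}\,\mathrm d\Pi\widehat\nu_{\star,m}(x).$$

By (6), this equals $\Delta-l\sigma^2(1+O(\varepsilon_t))$ for $l=O(\varepsilon_t)$. By concavity, the maximizer and the maximum satisfy

$$l=\frac\Delta{\sigma^2}\big(1+O(\varepsilon_t)\big),\qquad Z_{\star,m}(v)=\frac{m\Delta^2}{2\sigma^2}\big(1+O(\varepsilon_t)\big).$$

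Since $\sigma\le1/2$, the equation $Z_{\star,m}(v)=f(s)$ has its solution in this range of $\Delta$. This gives (12).

It suffices to prove (13) when $|s'-s|\le1$ and $m'-m\le1$. Put $v=V(s,m)$ and $v'=V(s',m')$. By (12), $v'-v=O(\varepsilon_t^2)$. So, for both sample sizes and all arguments between $v$ and $v'$, the maximizer is $l_0(1+O(\varepsilon_t))$ for a common $l_0$ of exact order $\varepsilon_t$. Moreover, $\psi_{\lambda,v}(x)=-l(x-v)+O(l^2)$. Lemma 1(i) and (11) now give

$$\begin{aligned}f(s')-f(s)&=\big[Z_{\star,m'}(v')-Z_{\star,m'}(v)\big]+\big[Z_{\star,m'}(v)-Z_{\star,m}(v)\big]\\&=m'l_0(v'-v)\big(1+O(\varepsilon_t)\big)-(m'-m)\,l_0\big(Y_{m'}-\mu^\star+O(\varepsilon_t)\big).\end{aligned}$$

The left-hand side is $O(1/t)=O(l_0\varepsilon_t)$. Solving for $v'-v$ yields (13). ∎

### A.3. Proof of Proposition 1

Define $\kappa$ by $1+2\kappa=\mu^\star/\bar\mu$. If $R\ge x\ge3$, then $Z_{\star,m}(\bar\mu)\ge\log x$ for some $m$, and in particular $\widehat\mu_m<\bar\mu$. Convexity, the equality $Z_{\star,m}(0)=0$ and Lemma 1(i) give

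$$Z_{\star,m}(\mu^\star)\ge\max\big\{(1+2\kappa)\log x,\ 2m(\mu^\star-\bar\mu)^2\big\}.$$

Proposition 1 of Cappé et al. (2013) states that, for $y>0$,

$$\mathbb P\{m\,\mathcal K_{\inf}(\widehat\nu_{\star,m},\mu^\star)\ge y\}\le(m+2)\exp(1-y).$$

Summing over $m$ gives $\mathbb P\{R\ge x\}=O(x^{-1-2\kappa}\log^2x)$. The estimate of $V(s,m)$ follows from (6) and (12).

On $G$, (6) gives $\widehat\mu_m>\bar\mu$ for $\log^2t<m\le t$. Hence $U_\star(s)>\bar\mu$ at all decision times $s\in(R,t]$. By (5), at these times a suboptimal arm can be chosen only with a count less than $L$. This proves (i) and (ii).

For (iii), let $s\in[t-KL,t]$ be a time at which $\star$ is chosen, and let $s'\le t$ be the first later time at which $a$ is chosen. The count $n=N_a(s)=N_a(s')$ is less than $L$. By (4),

$$Z_{a,n}(U_\star(s))\ge f(s),\qquad Z_{a,n}(U_\star(s'))\le f(s').$$

By (13), both indices are within $O(\log(t)/t)$ of $V(t,N_\star(t))$. Then (7) gives (9) with $r=t-N_\star(t)$. ∎

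### A.4. Proofs of Facts 1 and 2

By Lemma 1(ii), for $n\le L$ and $v\le(1+\mu^\star)/2$,

$$Z_{b,n}(v)\ge f(t)-2\quad\Longrightarrow\quad\lambda(\widehat\nu_{b,n},v)\ge c.\tag{14}$$

Suppose that two values $x<x'$ of the free reward both put $Z_{b,n}(v)$ in $J$. Using the maximizer for $x'$ in (3), we see from Lemma 1(ii) that the statistic at $x$ exceeds the one at $x'$ by at least $c(x'-x)$. This proves Fact 1.

The function $Z_{b,n}$ is convex and vanishes at $0$, so its slope is at least $1$ wherever its value is at least $f(t)-2$. Hence $\{v:Z_{b,n}(v)\in J\}$ is an interval of length at most $|J|$, determined by arm $b$. By (12), the event of Fact 2 confines $\sum_{\log^2t<i\le m}Y_i$ to a conditionally fixed interval of length $O(t|J|+\log t)$. Since $\nu_\star$ has positive variance, the Berry–Esseen theorem gives the bound. ∎

### A.5. Draws do not occur early

**Lemma 3.** *On $G\cap\{R\le c_0\log t\}$, if $b\ne\star$ is chosen at a time $s\in[K,t]$ with count $k$, then $k<L$ and*

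$$Z_{b,k}(V(t,t))\le f(t)-\frac{t-s}{2t}+\frac{C\log^3t}t.$$

*Proof.* If $k\ge L$, then $s\ge k>R$, which is impossible by Section A.3. Thus $k<L$, and also $N_\star(s)\ge s-KL$.

We may assume that $Z_{b,k}(V(t,t))>f(t)-1/2$. By (8), $s\ge k>c_0\log t\ge R$, so $U_\star(s)>\bar\mu$. By (4), Lemma 1(i) and the choice of $\bar\mu$,

$$f(s)\ge Z_{b,k}(\bar\mu)\ge f(t)-\tfrac12\log t.$$

Since $f(t)-f(s)\ge\log(t/s)$, we get $s\ge\sqrt t$. Now (6) gives $U_\star(s)\ge\mu^\star-O(t^{-1/4}\sqrt{\log t})$. By (4) and (7), $f(s)\ge f(t)-1/2-o(1)$, and so $s\ge t/2$.

Let $j=t-N_\star(s)\le t-s+KL$. Equations (13) and (6), with summation by parts, yield $|U_\star(s)-V(t,t)|\le C\sqrt{j\log t}/t$. Therefore

$$Z_{b,k}(V(t,t))\le f(s)+\frac{C\sqrt{j\log^3t}}t\le f(t)-\frac{t-s}t+\frac j{2t}+\frac{C'\log^3t}t,$$

which proves the claim. ∎

## Appendix B. Proofs of Theorems 2 and 3

### B.1. Proof of Theorem 3

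The complement of $G\cap\{R\le t/4\}$ has probability $O(t^{-1-\kappa})$. Apply Fact 2 to each pair $(n,r)$ in (9). This gives

$$\pi_a(t)\le O(t^{-1-\kappa})+CL\,\mathbb E[R+KL]\,\log^2(t)/\sqrt t,$$

which proves (i).

For (ii), let $\mathcal T_a$ be the set of $t$ such that $|nD(Q,\mu^\star)-f(t)|\le\log^2(t)/\sqrt t$ for some $n<L$ and some empirical distribution $Q$ of $n$ points of the support of $\nu_a$. For large $t\notin\mathcal T_a$, (7) shows that (9) is impossible on $G\cap\{R\le t/4\}$. Hence $\pi_a(t)=O(t^{-1-\kappa})$. For $t\le T$ there are $O(\log^MT)$ pairs $(n,Q)$, and each contributes $O(\sqrt T\log^2T)$ times. ∎

### B.2. The upper bound of Theorem 2

Fix a finite $g\in[0,\gamma_a]$. We first show that, for $n<L$,

$$\mathbb P\{X_{a,1},\dots,X_{a,n}\text{ are atoms of }\nu_a,\ Z_{a,n}(\mu^\star)\ge f(t)-2\}\le CL\,t^{-g}.\tag{15}$$

On this event the maximizer $\lambda$ is at least $c$, by (14). Choose $\lambda'\in\{0,1/L,\dots,1-1/L\}$ with $\lambda-1/L\le\lambda'\le\lambda$. By concavity,

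$$\sum_{i\le n}\psi_{\lambda',\mu^\star}(X_{a,i})\ge(\lambda'/\lambda)(f(t)-2)\ge f(t)-C.$$

Markov's inequality, (10) and a union bound over $\lambda'$ prove (15).

Now consider a pair $(n,r)$ in (9). If one of the first $n$ rewards of $a$ is not an atom, we condition on which rewards are atoms and apply Fact 1. The contribution is $O(\log^2(t)/t)$. If all of them are atoms, then (9) implies the event in (15), and Fact 2 supplies a further factor $O(\log^2(t)/\sqrt t)$. Both bounds hold conditionally on $R$. Thus, for every $x\ge0$,

$$\mathbb P\{A_{t+1}=a,\ G,\ x\le R\le t/4\}\le C\,\mathbb E\big[(R+KL)\mathbb I_{\{R\ge x\}}\big]\Big(\frac{\log^3t}t+\frac{\log^4t}{t^{1/2+g}}\Big).\tag{16}$$

Take $x=0$ and $g=\min\{\gamma_a,1/2\}$. ∎

### B.3. The lower bound of Theorem 2

By Proposition 1(ii), (4) and (8), we have $N_a(t)>c_0\log t$ on $G\cap\{R\le t/4\}$. Hence $\sum_t\pi_a(t)=\infty$, and the limit superior is at least $-1$.

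Suppose that $\gamma_a<1/2$, and take $g\in(\gamma_a,1/2)$. There are $\lambda<1$ and a finite set $F$ of atoms such that

$$\omega=\int_F\exp(g\,\psi_{\lambda,\mu^\star})\,\mathrm d\alpha>1.$$

Let $M_n=\max_{k\le n}Z_{a,k}(\mu^\star)$. By (3), the expectation of $\exp(gM_n)$ on the event $\{X_{a,1},\dots,X_{a,n}\in F\}$ is at least $\omega^n$. On this event $M_n$ takes at most $(n+1)^{|F|}$ values. One of them, say $z_n$, satisfies

$$\mathbb P\{M_n=z_n\}\exp(gz_n)\ge\omega^n(n+1)^{-|F|}\longrightarrow\infty.$$

Consequently $z_n\to\infty$, and $\mathbb P\{M_n=z_n\}\ge\exp(-gz_n)$ for large $n$.

Let $t_0$ be the real solution of $f(t_0)=z_n$, and let $t_\pm=\lfloor t_0\pm\sqrt{t_0}\log^2t_0\rfloor$. Then

$$f(t_\pm)-z_n\sim\pm\log^2(t_0)/\sqrt{t_0}.$$

Consider the event that $M_n=z_n$ and that $G\cap\{R\le c_0\log t\}$ holds for both $t=t_-$ and $t=t_+$. Since $R$ is independent of arm $a$, its probability is at least $\frac12\exp(-gz_n)-O(t_0^{-3})=t_0^{-g-o(1)}$.

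On this event, Lemma 3 and (7) show that every count $k$ with which $a$ is chosen up to time $t_-$ satisfies

$$Z_{a,k}(\mu^\star)\le f(t_-)+O\big(\log^{3/2}(t_0)/\sqrt{t_0}\big)<z_n.$$

Hence $N_a(t_-)\le n$. On the other hand, $\star$ is chosen at some time $s\in[t_+-KL,t_+]$. At that time (4) and (7) give $Z_{a,N_a(s)}(\mu^\star)>z_n$, so $N_a(t_+)>n$.

Arm $a$ is therefore chosen at one of the $t_0^{1/2+o(1)}$ times in $[t_-,t_+]$. At least one of these times satisfies $\pi_a(t)\ge t^{-1/2-g-o(1)}$. Let $n\to\infty$ and then $g\downarrow\gamma_a$. ∎

## Appendix C. Proof of Theorem 1

By Example 4, we may fix a finite $g\in(1/2,\gamma_a]$. Set

$$w=\lceil(\log t)^{4/\kappa}\rceil,\qquad\delta=w^2/t,\qquad\overline V=V(t,t-4w),$$

$$\widetilde V_m=\overline V+\frac1t\sum_{t-4w<i\le m}(Y_i-\mu^\star)\qquad(t-4w\le m\le t).$$

Note that $w\ge\log^4t$. Taking $x=w$ in (16) gives

$$\mathbb P\{A_{t+1}=a,\ R>w\}=o(1/t).\tag{17}$$

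### C.1. Critical counts

For $b\ne\star$ and $1\le k<L$, call the count $k$ of arm $b$ *low*, *critical* or *high* according as $Z_{b,k}(\overline V)-f(t)$ is less than $-\delta$, lies in $[-\delta,\delta]$, or exceeds $\delta$. Counts $k\ge L$ are called high.

On $G$, for $k<L$ and $s,m\in[t-4w,t]$, (7) and (13) show that the numbers

$$Z_{b,k}(V(s,m))-f(s)\qquad\text{and}\qquad Z_{b,k}(\widetilde V_m)-f(s)$$

are within $o(t^{-4/3})$ of each other, and within $o(\delta)$ of $Z_{b,k}(\overline V)-f(t)$. If moreover $R\le w$, then $N_\star(s)\ge t-4w$ for $s\in[t-2w,t]$. At these times, an arm with a low count has a larger index than $\star$, and an arm with a high count has a smaller one.

Let $\Omega$ be the event that $G$ holds and that, whenever a count $k$ of arm $a$ is critical:

(a) the rewards $X_{a,1},\dots,X_{a,k}$ are not all equal to $e$;

(b) no other count of $a$, and no count of another suboptimal arm, is critical;

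(c) $|Z_{a,k}(\widetilde V_m)-f(s)|>t^{-4/3}$ for all $s,m\in[t-4w,t]$.

By (c), on $\Omega$ we may replace $V(s,m)$ by $\widetilde V_m$ in the comparisons (4) for a critical count of $a$, and these comparisons have no ties.

**Lemma 4.** $\mathbb P(\Omega^c)=O(t^{-1-c})$.

*Proof.* We work on $G$. By (15) and Fact 2, (a) fails with probability at most $t^{-1/2-g+o(1)}$. By Fact 1, the probability that (a) holds and (c) fails is at most $t^{-4/3+o(1)}$.

By Fact 2, another arm has a critical count with probability at most $t^{-1/2+o(1)}$. Given the rewards of all arms but $a$, Fact 1 bounds by $t^{-1+o(1)}$ the probability that $a$ has a critical count satisfying (a). The joint probability is thus at most $t^{-3/2+o(1)}$.

Finally, suppose that two counts $k<k'$ of $a$ are critical. The rewards $X_{a,k+1},\dots,X_{a,k'}$ cannot all equal $e$. Indeed, by (11) and (14), appending zeros would raise the statistic by at least a positive constant, and appending ones would lower it by at least a positive constant. So we may apply Fact 1 to one of these rewards and then, under (a), to one of the first $k$. The total contribution is $O(L^2\delta^2)$. ∎

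### C.2. Reduction to crossing events

For $1\le k\le n<L$, $s\in[t-L,t]$ and $m\in[t-2w,t]$, define

$$\Phi_i=\max_{k\le l\le n}\big\{Z_{a,l}(\widetilde V_{m-i})-f(s-i-n+l)\big\},$$

$$\mathcal C(k,n,s,m)=\{\Phi_0\le0\le\Phi_i\text{ for all }1\le i\le w\}.$$

Let $\tau_b\le L$ be the smallest count of arm $b$ that is not low, and let $r_0=\sum_{b\ne a,\star}\tau_b$.

**Lemma 5.**

(i) *On $\Omega\cap\{R\le w\}$, if $a$ is chosen at time $t$ with count $n$, then $n$ is not high, $a$ has a critical count $k\le n$, and $\mathcal C(k,k,t-n+k,N_\star(t))$ holds.*

(ii) *On $\Omega\cap\{R\le c_0\log t\}$, for $1\le n<L$, arm $a$ is chosen at time $t$ with count $n$ if and only if $\mathcal C(1,n,t,t-n-r_0)$ holds.*

*Proof.* By Proposition 1(ii), $\star$ is chosen at some time $s_0\in[t-2w,t-2w+KL]$. At that time no suboptimal arm has a low count.

(i) When a suboptimal arm is first chosen after $s_0$, its count is neither low nor high, so it is critical. The same is true each time a suboptimal arm is chosen immediately after $\star$. By (b), $a$ is the only suboptimal arm chosen in $[s_0,t]$, and it is chosen in a single uninterrupted run. This run starts with the critical count $k$ at time $t-n+k$. Arm $\star$ is chosen at the $w$ preceding times, since $t-L-w\ge s_0$. By (4) and (c), the stated crossing event holds.

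(ii) Each of the two events implies that $a$ has a critical count $k\le n$. For the crossing event, this follows from $\Phi_0\le0\le\Phi_1$. By (b), the other arms then have no critical count.

By Lemma 3, no suboptimal arm is chosen with a high count up to time $t$. Hence $N_b(s)=\tau_b$ for $b\ne a,\star$ and $s\in[s_0,t]$, and these counts are high. Put $m=t-n-r_0$ and $s_1=t-n+k$.

Suppose that $a$ is chosen at time $t$ with count $n$. None of the counts $1,\dots,n$ is high, so all of them except $k$ are low. Since $N_\star(t)=m$, part (i) gives $\mathcal C(1,n,t,m)$.

Conversely, suppose that $\mathcal C(1,n,t,m)$ holds. Again, all counts in $\{1,\dots,n\}\setminus\{k\}$ are low. By (4) and (c),

$$u_{a,k}(s_1)>V(s_1,m),\qquad u_{a,k}(s_1-i)<V(s_1-i,m-i)\quad(1\le i\le w).$$

If $N_a(s_1-i)=k$ with $0\le i\le w$, then $N_\star(s_1-i)=m-i$. So $a$ is not chosen with count $k$ at any time in $[s_1-w,s_1-1]$.

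The comparison for $i=1$, together with (7) and (13), gives $Z_{a,k}(V(t,t))\ge f(t)-C\log^2(t)/t$. As $w\ge\log^4t$, Lemma 3 shows that $a$ is not chosen with count $k$ before time $s_1-w$ either.

Its count at time $s_0$ is therefore at most $k$. This count is not low, so it equals $k$, and it stays equal to $k$ until time $s_1$. Arm $a$ is chosen at time $s_1$, and then with each of the low counts $k+1,\dots,n$. In particular, it is chosen at time $t$ with count $n$. ∎

### C.3. The probability of a crossing

Write $\psi=\psi_{\lambda_a,\mu^\star}$. For `kl-UCB`, $\lambda_a<1$ because $\mu_a>0$. In both cases, therefore, $\partial_x\psi_{\lambda,v}(x)$ is continuous and negative for $x\in(0,1)$ and $(\lambda,v)$ near $(\lambda_a,\mu^\star)$.

Choose $[x_1,x_0]\subset(0,1)$ on which $\varphi$ is bounded away from zero, and let $h=\psi(x_1)-\psi(x_0)>0$. We write $\nu_a$ as a mixture of three components:

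- the atom, if there is one;
- the density $|\psi'|/h$ on $[x_1,x_0]$, with a small positive weight;
- a bounded remaining density.

Each reward of $a$ is labeled with its component. Let $I$ be the rank of the first reward from the second component. Then

$$\xi=\psi(X_{a,I})-\psi(x_0)$$

is uniform on $[0,h]$ and independent of the labels and of all other rewards.

Let $X^\circ$ be the reward sequence of $a$ with $X_{a,I}$ replaced by $x_0$, and let $Z^\circ_l$ be the statistic $Z_{a,l}(\mu^\star)$ computed from $X^\circ$. Let $H$ be the event that $I\le\sqrt{\log t}$ and that, for every $l\ge c_0\log t$, the empirical distribution function of $X^\circ_1,\dots,X^\circ_l$ is uniformly within $(\log t)^{-1/4}$ of the distribution function of $\nu_a$. Let $H_\star=\{|\overline V-\mu^\star|\le t^{-1/3}\}$, an event that contains $G$.

Let $\mathcal G$ be the $\sigma$-algebra generated by the labels, $X^\circ$, the rewards of the other suboptimal arms, and $Y_1,\dots,Y_{t-4w}$. Then $H$, $H_\star$, $R$, $\overline V$ and $r_0$ are $\mathcal G$-measurable.

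**Lemma 6.** *Fix $\epsilon\in(0,h/2)$, and let $M^\circ=\max_{k\le l\le n}Z^\circ_l$. On $H\cap H_\star$, uniformly in $k,n,s,m$,*

$$(1-o(1))\,\mathbb I_{\{-h+\epsilon<M^\circ-f(t)\le-\epsilon\}}\ \le\ ht\,\mathbb P\big(\mathcal C(k,n,s,m)\mid\mathcal G\big)\ \le\ (1+o(1))\,\mathbb I_{\{-h-\epsilon<M^\circ-f(t)\le\epsilon\}}.$$

*Proof.* Consider $c_0\log t<l<L$, $|v-\mu^\star|\le2t^{-1/3}$, and any value of $\xi$. By Lemma 1(iii), the maximizer in $Z_{a,l}(v)$ is $\lambda_a+o(1)$, and $Z_{a,l}(v)/l=D_a+o(1)$, uniformly. By (11), the difference quotients of $Z_{a,l}(v)$ with respect to $\xi$ are $1+o(1)$. Together with (7), this gives

$$Z_{a,l}(v)=Z^\circ_l+\xi+o(1).$$

Smaller counts $l$ play no role, by (8). In particular, the crossing is impossible if $|M^\circ-f(t)|>h+1$.

Assume that $|M^\circ-f(t)|\le h+1$. Only counts with $Z^\circ_l\ge M^\circ-1$ can attain the maxima $\Phi_i$, and these counts satisfy $l\sim\log(t)/D_a$. By Lemma 1(i), the difference quotients of the corresponding $Z_{a,l}$ with respect to $v$ are $(1+o(1))\theta$, where

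$$\theta=\frac{\lambda_a\log t}{(1-\mu^\star)D_a}.$$

Let $S_i=-\sum_{m-i<j\le m}(Y_j-\mu^\star)$. The increment of $f$ over $i$ steps is $(1+o(1))i/t$. Hence $\Phi_i-\Phi_0$ lies between two numbers of the form

$$(1+o(1))\frac\theta t\Big(S_i+(1+o(1))\frac i\theta\Big).$$

Fix $\eta\in(0,1)$, and put

$$\chi_\pm=\frac{1\pm\eta}\theta,\qquad\ell_\pm=\Big(\min_{1\le i\le w}(S_i+i\chi_\pm)\Big)^+.$$

For large $t$,

$$\{-(1-\eta)\theta\ell_-/t<\Phi_0\le0\}\ \subset\ \mathcal C(k,n,s,m)\ \subset\ \{-(1+\eta)\theta\ell_+/t\le\Phi_0\le0\}.$$

Both intervals have length $O(\log(t)/t)$ and do not depend on $\xi$. As a function of $\xi$, $\Phi_0$ has difference quotients $1+o(1)$ and equals $M^\circ-f(t)+\xi+o(1)$. Integration over $\xi$ therefore bounds the probability of the crossing, given $\mathcal G$ and all the $Y_j$, from below and above by

$$(1\pm\eta+o(1))\frac{\theta\ell_\pm}{ht}$$

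times the respective indicators in the statement.

The variables $\ell_\pm$ are independent of $\mathcal G$, and it remains to compute their means. Let $\chi=\chi_\pm$ and $Q_j=\min_{1\le i\le j}(S_i+i\chi)$. Separating the first step gives $\mathbb E[Q_w]=\chi-\mathbb E[Q_{w-1}^-]$. Hence

$$\mathbb E[Q_w^+]=\chi+\mathbb E[Q_w^--Q_{w-1}^-].$$

The steps are at least $-1$, so $0\le Q_w^--Q_{w-1}^-\le\mathbb I_{\{S_w+w\chi<0\}}$. Hoeffding's inequality yields

$$\chi\le\mathbb E[Q_w^+]\le\chi+\exp(-2w\chi^2).\tag{18}$$

Since $w\ge\log^4t$, we obtain $\theta\,\mathbb E[\ell_\pm]\to1\pm\eta$. As $\eta$ is arbitrary, the lemma follows. ∎

We also need to discard $H^c$:

$$\mathbb P(H)\to1,\qquad\mathbb P\big(\Omega\cap H^c\cap\{a\text{ has a critical count}\}\big)=o(1/t).\tag{19}$$

To prove this, replace the first nonatomic reward of $a$ by $0$. The resulting sequence differs from $X^\circ$ in at most two places. Define $H'$ like $H$, using this sequence and half the tolerance. Then $H'\subset H$ for large $t$.

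The variable $I$ is geometric. By the Dvoretzky–Kiefer–Wolfowitz inequality [Massart (1990)], the empirical distribution function of $l$ independent observations deviates by more than $y$ with probability at most $2\exp(-2ly^2)$. Hence $1-\mathbb P(H')\le\exp(-c\sqrt{\log t})$.

The event $H'$ does not depend on the value of the replaced reward. Applying Fact 1 to that reward bounds the second probability in (19) by $CL\delta\exp(-c\sqrt{\log t})=o(1/t)$.

### C.4. A renewal estimate

Let $M_n^\circ=\max_{l\le n}Z_l^\circ$.

**Lemma 7.** *For fixed $z_1<z_2$,*

$$\mathbb E\big[\mathbb I_H\,\#\{n<L:z_1<M^\circ_n-f(t)\le z_2\}\big]\longrightarrow\frac{z_2-z_1}{D_a}.\tag{20}$$

*For fixed $B>0$,*

$$\mathbb E\big[\mathbb I_H\,\#\{(k,n):k\le n,\ Z^\circ_k>f(t)-B,\ Z^\circ_n\le f(t)+B\}\big]=O(1).\tag{21}$$

*Proof.* Let $\underline\psi$ be the infimum of $\psi_{\lambda,\mu^\star}$ over a small closed neighborhood of $\lambda_a$ in $[0,1]$. If $\lambda_a<1$, it is bounded. If $\lambda_a=1$, then $\nu_a$ has no atom at $1$ and $\underline\psi(x)\ge\log(1-x)$. In either case $\exp(-\underline\psi/2)$ is $\nu_a$-integrable. By dominated convergence, $\underline\psi$ has positive mean if the neighborhood is small enough.

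Let $\tau$ be the first $l\ge I$ such that $Z_l^\circ>f(t)-B$. This is an almost surely finite stopping time for the labeled rewards. Therefore

$$W_j=\sum_{i\le j}\psi(X_{a,\tau+i}),\qquad\underline W_j=\sum_{i\le j}\underline\psi(X_{a,\tau+i})$$

are random walks independent of the past at $\tau$, and their laws do not depend on $t$. By Chernoff's bound, $\Lambda(y)=\max\{j\ge0:\underline W_j\le y\}$ has finite moments of all orders for every $y\ge0$.

On $H$, (8) shows that $\tau>c_0\log t$ and that $\tau$ is the first passage time of $Z^\circ$ above $f(t)-B$. By (11) and Lemma 1(iii), for large $t$,

$$Z^\circ_{\tau+j}\ge Z_\tau^\circ+\underline W_j\qquad(j\ge0).$$

The number of pairs in (21) is thus at most $(1+\Lambda(2B))^2$, which proves (21).

For (20), let $\tau(z)$ be the first passage time of $Z^\circ$ above $f(t)+z$. On $H$, $\tau(z)\sim\log(t)/D_a$, so $\tau(z)<L$. The number of counts in (20) is then $\tau(z_2)-\tau(z_1)$.

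Let

$$\Gamma=\min\{Z^\circ_\tau-f(t)+B,\ -\log(1-\mu^\star)\}.$$

By Lemma 1(ii), the minimum equals its first term on $H$. By (11), $Z^\circ_{\tau+j}-Z^\circ_\tau-W_j\to0$ in probability for each fixed $j$. Put $\varrho(y)=\min\{j\ge0:W_j>y\}$. For fixed $z>-B$ and $\eta\in(0,1)$, with probability tending to $1$,

$$\varrho(B-\Gamma+z-\eta)\le\tau(z)-\tau\le\varrho(B-\Gamma+z+\eta).$$

The outer terms, and on $H$ the middle term, are at most $1+\Lambda(B+|z|+1)$. So these inequalities carry over to expectations up to $o(1)$, with the middle term multiplied by $\mathbb I_H$.

The steps of $W$ are nonarithmetic, bounded above, and have mean $D_a>0$. For such a walk, $\mathbb E[\varrho(y)]-y/D_a$ has a finite limit as $y\to\infty$. This is Wald's identity combined with the convergence in law of the overshoot [Woodroofe (1982), Chapter 2]. Since $\Gamma$ is bounded and independent of $W$, we obtain (20) by letting $t\to\infty$, then $B\to\infty$, then $\eta\to0$. ∎

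### C.5. End of the proof

First consider $c_0\log t<R\le w$. On $\Omega\cap H$, if $a$ is chosen at time $t$, Lemma 5(i) provides $k\le n<L$ and $r\le R+KL$ such that $\mathcal C(k,k,t-n+k,t-r)$ holds. The count $n$ is not high, so $Z^\circ_n\le f(t)+1$, and this last condition is $\mathcal G$-measurable.

Apply Lemma 6, sum over $(k,n)$ using (21), and then sum over $r$. Since $R$ is independent of arm $a$, Lemma 4 and (19) give

$$\mathbb P\{A_{t+1}=a,\ c_0\log t<R\le w\}\le\frac Ct\,\mathbb E\big[(R+KL)\mathbb I_{\{R>c_0\log t\}}\big]+o(1/t).$$

By Proposition 1, the expectation is $O((\log t)^{-\kappa})$. This probability is therefore $o(1/t)$.

Combining this bound with (17), (19), Lemma 4 and Lemma 5(ii), we get

$$\pi_a(t)=\sum_{n<L}\mathbb P\big(\mathcal C(1,n,t,t-n-r_0)\cap H\cap H_\star\cap\{R\le c_0\log t\}\big)+o(1/t).$$

Lemma 6 applies to each term because $r_0$ is $\mathcal G$-measurable. The event $H_\star\cap\{R\le c_0\log t\}$ is independent of arm $a$, and its probability tends to $1$. By (20),

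$$\frac{h-2\epsilon}{hD_a}\le\liminf_{t\to\infty}t\,\pi_a(t)\le\limsup_{t\to\infty}t\,\pi_a(t)\le\frac{h+2\epsilon}{hD_a}.$$

Letting $\epsilon\to0$ proves Theorem 1. ∎
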